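# Shortest-Path Feasibility Algorithms: Lower Bounds for Hybrid, Sign-Guided, and Local Scanning

Claude

*Autonomous unpublished manuscript*

We prove lower bounds for scanning algorithms that look for a negative cycle or for feasible potentials in a graph with $n$ vertices and $m$ arcs. In the incremental setting, two negative arcs force $\Omega(nm)$ work from robust Dijkstra with an exact heap, however it breaks ties. The same holds for every algorithm that mixes its passes with Goldberg–Radzik passes. One negative arc forces $\Omega(nm)$ expected work from every pass-based algorithm guided only by the signs of reduced costs. We also study local algorithms, which search from one vertex at a time and learn the graph only by scanning it. Under any selection rule they need $\Omega(m\sqrt n)$ expected work, and $\Omega(nm)$ if they work in passes. The first of these bounds is tight for a single search when selection is free.

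Additional Key Words and Phrases: Shortest paths, negative cycles, lower bounds

## 1. INTRODUCTION

A directed graph with arc lengths has either a negative cycle or vertex potentials that make every reduced cost nonnegative. The feasibility problem asks for one or the other. In its incremental version, feasible potentials must be repaired after some arcs have become negative.

The problem can be solved in near-linear time for integer lengths [Bernstein et al. 2022] and in almost-linear time for real lengths [Hair et al. 2026]. The practical baselines, however, are still scanning algorithms descended from Bellman-Ford-Moore [Cassis et al. 2025].

Cherkassky et al. [2009] organize these methods into a framework of $O(n)$-pass algorithms, each of which examines $O(nm)$ arcs. The framework includes the queue-based BFCT, the topological method GOR [Goldberg and Radzik 1993], and their new robust Dijkstra algorithm (RD). The heap version of RD was the most robust method in their incremental experiments. They also study the local algorithm MBFCT [Wong and Tam 2005].

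Their worst-case families leave room for better guarantees. Each family targets particular selection rules, and none was observed to be quadratic for both GOR and RD. The families for RD have many negative arcs, and their analysis assumes a tie-breaking rule. One could therefore hope that RD is fast when few arcs are negative, that a combination of RD and GOR is always fast, or that some new selection rule does better.

Earlier lower bounds do not settle these questions. Eppstein [2023] proves an $\Omega(nm/\log n)$ bound for nonadaptive relaxation sequences. Atalig et al. [2024] prove $\Omega(n^3)$ on complete graphs for adaptive algorithms that test signs of reduced costs and compare two potentials or two lengths. Embedding their instance in a sparse graph gives only $\Omega(m^{3/2})$, and their queries cannot compare the keys of RD. Atalig and Chrobak [2025] defeat one fixed combination of topological and Dijkstra phases, due to Elmasry, using exponential lengths and linearly many negative arcs.

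Our first result is an acyclic graph with two negative arcs and polynomial lengths on which every sequence of RD and GOR passes does $\Omega(nm)$ work in the incremental setting. Pass types, ties, and topological orders may all be chosen with full knowledge of the input. The number two is optimal, since with one negative arc RD is Dijkstra's algorithm. By contrast, the arc-fixing algorithm, which Cherkassky et al. found uncompetitive, solves our instance in two iterations. On a dense variant with many negative arcs, the bound also allows BFCT passes.

Our second result covers every pass-based rule, randomized or not, that sees only the graph and the signs of reduced costs. One negative arc forces $\Omega(nm)$ expected work at every density. With exponential lengths, the bound extends to the bucket version of RD. Together, the two results show that every $O(n)$-pass algorithm tested by Cherkassky et al. examines $\Omega(nm)$ arcs on some incremental instance with at most two negative arcs.

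Finally, for local algorithms we place no restriction on how a rule uses what it has scanned. A single search costs $\Theta(m\sqrt n)$ in the worst case under the best rule, and $\Omega(nm)$ under every pass-based rule.

Section 2 fixes notation, and Section 3 defines the classes of algorithms. Sections 4, 5, and 6 treat hybrid, pass-based, and local algorithms. Section 7 discusses what remains open.

## 2. DEFINITIONS AND NOTATION

Arc lengths $\ell$ are integers. Given potentials $d$, the *reduced cost* of $(v,w)$ is $\ell(v,w)+d(v)-d(w)$. An arc is *negative* if its reduced cost is negative, and *admissible* if it is at most zero. A *source* is the tail of a negative arc.

Throughout, $n\le m\le n^2$ and $\Delta=\lfloor m/n\rfloor$. A graph has *size* $(n,m)$ if it has $O(n)$ vertices and $O(m)$ arcs. None of our worst-case instances has a negative cycle.

## 3. SCANNING ALGORITHMS

Each vertex has a potential, possibly a parent, and a status: unreached, labeled, or scanned. Only a labeled vertex $v$ can be scanned. The scan *offers* the value $d(v)+\ell(v,w)$ along each arc $(v,w)$. If the offer is below $d(w)$, then $w$ takes it as its potential, takes $v$ as its parent, and becomes labeled. The *work* of an execution is the number of arcs examined by its scans.

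With *subtree disassembly* [Tarjan 1981], when an offer lowers $d(w)$ by $\delta$, the proper descendants of $w$ lose their parents and become unreached. With *updates* [Cherkassky et al. 2009], their potentials also drop by $\delta-1$.

The *previous potential* $\bar d(v)$ is the potential of $v$ at its last scan, or its initial potential if it has not been scanned. The *key* of $v$ is $\bar d(v)-d(v)$.

In the *incremental initialization*, all potentials are zero, there are no parents, and exactly the sources are labeled.

### 3.1 Pass-Based and Sign-Guided Algorithms

An algorithm is *pass-based* if its scans can be divided into consecutive passes such that:

- (a) no vertex is scanned twice in a pass;
- (b) a vertex that is a labeled source when a pass starts is scanned in that pass, unless disassembly removes it first.

Every $O(n)$-pass algorithm satisfies these conditions.

An algorithm is *sign-guided* if its choices depend only on the graph without its lengths, on random bits, and on the signs ($-$, $0$, or $+$) of all reduced costs at all times so far. It may use disassembly, with or without updates, and unlimited computation. The algorithms BFCT, LS, LSG, DFS, HYB, LR, LRG, and GOR of Cherkassky et al. [2009] are pass-based and sign-guided.

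### 3.2 Hybrid Algorithms

A *hybrid* runs passes of the following types until no source remains.

- An *RD pass* repeatedly scans a vertex of maximum key among the labeled vertices not yet scanned in the pass, until there is none.
- A *GOR pass* finds the vertices reachable from the sources by admissible arcs. It scans them in a topological order of the admissible graph, skipping any that is not labeled at its turn. We apply such passes only to acyclic graphs.
- A *plain pass* scans, in any order, the vertices labeled when it starts, skipping any that has become unreached. The passes of BFCT, LS, and LR are plain.

Each RD or plain pass may use no disassembly, disassembly alone, or disassembly with updates. GOR passes use none. All remaining choices are arbitrary and may depend on the whole input.

### 3.3 Local Algorithms

A *local algorithm* starts with all vertices unreached and at potential zero. It repeatedly labels one unreached vertex and runs a *search*, which scans labeled vertices until none remains or a negative cycle is found.

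The algorithm knows the vertex set, the number of arcs, and the adjacency lists, with lengths, of the vertices it has scanned. It is otherwise unrestricted: it may use randomness, unlimited computation, and either form of disassembly. MBFCT is local, and remains so if its queue is replaced by a stack, a random order, or the RD rule.

## 4. WORST-CASE INSTANCES FOR HYBRIDS

A hybrid depends on potentials only through reduced costs and keys. We may therefore describe an instance with arbitrary initial potentials. Replacing each length by its initial reduced cost gives an instance with zero potentials and the same executions.

### 4.1 The Helix

Let $k\ge12$. The *helix* has vertices $1,\dots,k$, *step arcs* $(i,i+1)$ of length $-\lambda_i$, where $\lambda_i=k-i$, and *rail arcs* $(i,i+3)$ of length zero. Decreasing gains of this kind also appear in the BAD-AF family of Cherkassky et al. [2009] and in Atalig and Chrobak [2025]. Define

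$$D_t=-\sum_{i<t}\lambda_i,\qquad C_t=\{t,t+3,t+6,\dots\}\cap\{1,\dots,k\},\qquad \kappa_t=D_{t-3}-D_t=3(k-t+2).$$

The shortest path from vertex 1 uses only step arcs. Because $\kappa_t$ decreases, RD will scan a whole rail before taking the next step. Three steps later, the path returns to that rail and must wait for a new pass.

In this subsection the helix may lie in a larger graph. We assume that arcs leaving it are never admissible, and that outside vertices that can reach it are neither labeled nor sources.

For $t\ge3$, the helix is in *state $t$* if its vertices satisfy the following conditions.

- **(S1)** No vertex outside $C_t$ is labeled or a source. For $s\in\{t-2,t-1\}$, every $i\in C_s$ has $d(i)=\bar d(i)=D_s$.
- **(S2)** Every $i>t$ outside $C_t$ has parent $i-3$. No vertex of $C_t$ has a child.
- **(S3)** Vertex $t$ is labeled, and $D_t=d(t)<d(t+3)\le d(t+6)\le\cdots$.
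- **(S4)** Along $C_t$, the value $\bar d(i)$ is nonincreasing and $\bar d(i)-D_t>\kappa_{t+1}$.

*Round $t$* consists of scanning $C_t$ in increasing order.

LEMMA 1. *Suppose the helix is in state $t\le k-3$. In round $t$, each vertex is labeled and has potential $D_t$ at its turn. Only vertices of $C_t\cup C_{t+1}$ are affected, and potentials in $C_{t+1}$ stay at least $D_{t+1}$. The round ends in state $t+1$.*

PROOF. By (S3), scanning $i\in C_t$ at potential $D_t$ lowers $i+3$ to $D_t$ and makes $i$ its parent. At that moment $i+3$ has no children, so nothing is disassembled. The first claim follows by induction.

The scan of $i$ also offers $D_t-\lambda_i=D_{t+1}+(i-t)$ to $i+1$. By (S1), all of $C_{t+1}$ starts at potential $D_{t-2}$, which exceeds these offers. By (S2), the subtree of $t+1$ is exactly $C_{t+1}$.

Without updates, every offer is accepted, and each vertex of $C_{t+1}$ gets a parent in $C_t$. With updates, the first offer removes the rest of $C_{t+1}$ from the tree and leaves it at potential $D_{t+1}+1$, so the later offers are refused. In both cases (S2) and (S3) hold for $t+1$.

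Each vertex of $C_t$ keeps its potential after its scan, which gives (S1). On $C_{t+1}$ we have $\bar d(i)-D_{t+1}=\kappa_{t+1}>\kappa_{t+2}$, which gives (S4). ∎

LEMMA 2. *From state $t\le k-5$, an RD pass leads to state $t+3$ and a GOR pass leads to state $t+2$. Both scan all of $C_t$.*

PROOF. We show that an RD pass performs rounds $t$, $t+1$, and $t+2$. Suppose it has followed this schedule so far, and that the next scheduled vertex is $i\in C_s$. The three classes are disjoint, so $i$ has not been scanned in this pass. By Lemma 1, it is labeled with key $\bar d(i)-D_s$.

Later vertices of $C_s$ have smaller keys, by (S3) and (S4). Vertices of $C_{s+1}$ have keys at most $D_{s-2}-D_{s+1}=\kappa_{s+1}$, which is also smaller by (S4). No other helix vertex is labeled, so $i$ is the next one scanned. After the three rounds, all labeled helix vertices lie in $C_{t+3}\subset C_t$ and must wait for the next pass.

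Now consider a GOR pass. All sources of the helix lie in $C_t$. The arc $(t,t+1)$ is negative, and the rails of $C_t$ and $C_{t+1}$ are admissible by (S3) and (S1). A step arc leaving $i\in C_{t+1}$ has reduced cost

$$-\lambda_i+D_{t-2}-D_{t-1}=\lambda_{t-2}-\lambda_i>0.$$

The pass therefore visits exactly $C_t\cup C_{t+1}$. Any topological order lists each class in increasing order and puts $t$ before $t+1$.

For $s\in\{t,t+1\}$, each vertex of $C_s\setminus\{s\}$ thus receives $D_s$ from its rail predecessor before its turn, and every other offer it receives is larger. Hence the outcome is that of rounds $t$ and $t+1$ without disassembly. ∎

### 4.2 Two Negative Arcs

We must now drive a helix with no negative arcs into one of these states, whatever the hybrid does first. Let

$$L=k^2,\qquad M=(k+1)L,\qquad \beta_i=(k+1-i)L.$$

The network BAD-MIX($k$) contains three helices, $H_0$, $H_1$, and $H_2$. Vertex $i$ has initial potential $\beta_i$ in $H_0$ and $H_1$, and $\beta_i+M$ in $H_2$. Every helix arc then has reduced cost at least $L-k$.

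For $a\in\{0,1\}$, add vertices $s_a$ and $u_a$ with potential zero, and an arc $(s_a,u_a)$ of length $-(a+1)M$. An arc from $u_a$ with *target* $x$ is an arc of length $x+(a+1)M$. It offers $x$ when $u_a$ is scanned. Add the following arcs.

| Helix | Tail | Heads $i$ | Target |
|---|---|---|---|
| $H_a$, $a\in\{0,1\}$ | $u_a$ | $C_1$ | $\beta_i-1$ |
| $H_a$, $a\in\{0,1\}$ | $u_{1-a}$ | vertex 2 | $D_2$ |
| $H_2$ | $u_0$ | $C_3$ | $\beta_i$ |
| $H_2$ | $u_1$ | vertex 1 | $0$ |
| $H_2$ | $u_1$ | $C_4$ | $1$ |
| $H_2$ | $u_1$ | $C_2$ | $kL$ |

The arcs in the third row have initial reduced cost zero, and those in the other rows have positive reduced cost. The only negative arcs are $(s_0,u_0)$ and $(s_1,u_1)$.

To set the density, add $\Delta$ sinks with potential $-L$, and a zero-length arc from every helix vertex to every sink. The potential of helix vertex $i$ never falls below $D_i>-L$, so these arcs are never admissible.

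The first pass scans $s_0,u_0,s_1,u_1$ at their final potentials. After it, the assumptions of Section 4.1 hold.

LEMMA 3. *For every sequence of RD and GOR passes, some helix is in state 3 or 4 at the end of the first or second pass.*

PROOF. *Case 1: the first pass is an RD pass.* Let $s_a$ be scanned first, and consider $H_a$. The scan of $u_a$ labels $C_1$ with key 1. These vertices are all scanned before $s_{1-a}$, whose key is zero, and their offers are refused. Then $s_{1-a}$ and $u_{1-a}$ are scanned, and vertex 2 gets potential $D_2$.

The pass now scans $C_2\cup C_3$ in increasing order, with $C_2$ at potential $D_2$ and $C_3$ at potential $D_3$. Indeed, the first unscanned vertex $i$ has received this value from $i-3$, or from $u_{1-a}$ if $i=2$, or from vertex 2 if $i=3$. Its key is at least $\beta_i$, whereas later vertices have keys at most $\beta_i-L-D_3<\beta_i$. The vertices of $C_1$ cannot be scanned again.

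No vertex has a child when it is improved, so nothing is disassembled. Each $i\in C_4$ ends the pass labeled, with $d(i)=D_3-\lambda_{i-1}$ and $\bar d(i)=\beta_i-1>3k$. The vertices of $C_5\cup C_6$ have rail parents. Thus $H_a$ is in state 4.

*Case 2: the first pass is a GOR pass.* Consider $H_2$. The pass scans exactly $C_3$ there, at potentials $\beta_i$. The offers from $C_3$ to $C_4$ exceed 1, so they are either refused or superseded by those of $u_1$. After the pass:

- $d(1)=0$, $d=1$ on $C_4$, and $d=kL$ on $C_2$, and all these vertices are labeled;
- $d(i)=\bar d(i)=\beta_i$ on $C_3$;
- no vertex of $H_2$ has a child.

The sources of $H_2$ lie in $C_1$. The arc $(1,2)$ is negative, and the rails of $C_1$ and $C_2$ are admissible. The step arcs leaving $C_2$ are not admissible, since $\beta_3=(k-2)L$.

If the second pass is a GOR pass, then, as in Lemma 2, it scans $C_1$ at $D_1$ and $C_2$ at $D_2$, and gives $C_4\cup C_5$ rail parents. Each $i\in C_3$ receives $D_2-\lambda_{i-1}$. This is state 3.

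If the second pass is an RD pass, it begins by scanning $C_1\cup C_2$ in increasing order, at these same potentials. The first unscanned vertex $i$ has key at least $\beta_i+M$. Later vertices of $C_1\cup C_2$ have keys at most $\beta_i+M-L-D_2$, and vertices of $C_3$ have keys at most $\beta_3-D_3<M$. Again no improved vertex has a child, so the helix reaches state 3. As in Lemma 2, the pass continues with round 3. It ends in state 4, because $C_4$ has already been scanned. ∎

THEOREM 1. *There is an acyclic graph of size $(n,m)$, with exactly two negative arcs and lengths of absolute value $O(n^3)$, with the following property. From the incremental initialization, every hybrid of RD and GOR passes makes $\Omega(n)$ passes, performs $\Omega(n^2)$ scans, and does $\Omega(nm)$ work.*

PROOF. Take BAD-MIX($k$) with $k=n$. By Lemmas 2 and 3, at least $(k/2-4)/3$ passes begin with some helix in a state $t\le k/2$. Each of these passes scans $|C_t|\ge k/6$ vertices, and each such scan examines at least $\Delta$ arcs. ∎

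### 4.3 Other Initializations of RD

The nonincremental version of RD labels every vertex initially. Case 1 above applies unchanged if $s_0$ and $s_1$ win the ties against the other vertices of key zero. For the single-source version, no assumption on ties is needed.

COROLLARY 1. *There is an acyclic graph with $O(n)$ vertices and arcs, only one of which has negative length, on which single-source RD with an exact heap performs $\Omega(n^2)$ scans under every tie-breaking rule.*

PROOF. Take $H_0$, with its initial reduced costs as lengths. Add the start vertex $s$, with zero-length arcs to $C_1$ and a unit-length arc to a new vertex $z$. Add an arc $(z,2)$ of length $D_2-\beta_2-1$.

All vertices other than $s$ start at the same large potential, so the first pass always selects a vertex of minimum potential. It scans $s$, then $C_1$, whose offers exceed 1, and then $z$. After adding $\beta_i$ to the potential of each helix vertex $i$, the rest of the pass is as in Case 1.

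The only structural difference is that each $i\in C_4$ may have the child $i+1$ for a while. The scan of $i-2$ takes this child away before the scan of $i-1$ improves $i$. So nothing is disassembled, the pass ends in state 4, and Lemma 2 applies. ∎

### 4.4 Adding Plain Passes

THEOREM 2. *There is an acyclic graph with $O(n)$ vertices and lengths of absolute value $O(n^3)$ on which every hybrid of RD, GOR, and plain passes does $\Omega(n^3)$ work from the incremental initialization.*

PROOF. Let $k=n$. The *dense helix* has no rails. Instead it has an arc of length $-\lambda_i$ from $i$ to every vertex of $C_{i+1}$. We disregard the status of vertex $k$, which has no outgoing arcs. Say that the dense helix is in state $t$ if:

- (S1) holds;
- all of $C_t$ is labeled at potential $D_t$;
- no vertex $i\ge t$ has a child;
- all keys in $C_t$ exceed $\kappa_{t+1}$.

Scanning $C_t$ in any order leads to state $t+1$, even if the condition on keys fails. The offers go only to childless vertices of $C_{t+1}$, and the unique best offer to each is $D_{t+1}$, from $t$.

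A plain pass therefore leads to state $t+1$. A GOR pass visits $C_t\cup C_{t+1}$, by the calculation in Lemma 2. It scans $t$ before all of $C_{t+1}$, and so leads to state $t+2$. An RD pass leads to state $t+3$, because in state $s$ the keys in $C_s$ exceed any key that $C_{s+1}$ can acquire.

Now modify BAD-MIX($k$). Make all three helices dense and delete the sinks. In $H_a$, give $u_{1-a}$ an arc with target $D_2$ to every vertex of $C_2$. Delete all arcs entering $H_2$, and give its class $C_s$ initial potential $D_s$, for $s=1,2,3$.

Initially $H_2$ is in state 3 except for the condition on keys. If the first pass is a plain or GOR pass, it leaves $H_2$ in state 4 or 5.

If the first pass is an RD pass, let $s_a$ be scanned before $s_{1-a}$. As in Case 1, class $C_1$ of $H_a$ is scanned with no effect. Then $C_2$ is labeled at $D_2$. Vertex 2 has the largest key in this helix, and its scan sets all of $C_3$ to $D_3$. Scanning the rest of $C_2\cup C_3$ leaves $H_a$ in state 4.

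In either case, $\Omega(k)$ passes start in a state $t\le k/2$, and each examines $\Omega(k^2)$ arcs. ∎

## 5. WORST-CASE INSTANCES FOR PASS-BASED ALGORITHMS

We now allow arbitrary selection rules but limit what they see. As in Eppstein [2023] and Atalig et al. [2024], we hide a random shortest path. As in the families of Cherkassky et al. [2009], vertices of high degree make each pass expensive.

Our instances have a *start vertex*, with one outgoing arc and no incoming arc. For local algorithms, we add copies of it until they form half of the vertices. We then number the vertices at random and sort each adjacency list by number. The first search is started before anything has been scanned, so it starts at such a copy with probability at least $1/2$. It therefore suffices to bound a first search from the start vertex, with the numbering revealed.

THEOREM 3. *For each class below, there is a distribution on graphs of size $(n,m)$ on which every algorithm in the class makes $\Omega(n)$ passes and does $\Omega(nm)$ work in expectation.*

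1. *Pass-based sign-guided algorithms with the incremental initialization. The graphs have one negative arc and lengths of absolute value $O(n)$.*
2. *The same algorithms, when they also see the number of binary digits of every key, as the bucket version of RD does. The graphs have one negative arc and lengths of absolute value $2^{O(n)}$.*
3. *Local algorithms whose searches are pass-based. The lengths have absolute value $O(n)$.*

PROOF. Let $k=n$. For $1\le i\le k+1$, set $K_i=6(k+1-i)+k+2$ in part 1, $K_i=4^{2k+2-i}$ in part 2, and $K_i=k+2$ in part 3.

The network BAD-FORK($k$) has vertices $x_1,\dots,x_{k+1}$, and the start vertex has an arc of length $-K_1$ to $x_1$. For each $i\le k$ there are also vertices $y_i,y_i',z_i,z_i'$. An independent fair coin sets $(f,g)$ to either $(y_i,z_i)$ or $(z_i,y_i)$. The arcs of gadget $i$ are as follows.

| Arc | Parts 1 and 2 | Part 3 |
|---|---|---|
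| $(x_i,f)$ | $1$ | $K_i-1$ |
| $(x_i,g)$ | $K_{i+1}+4$ | $K_i-1$ |
| $(f,f')$ and $(g,g')$ | $1$ | $0$ |
| $(f',g)$ | $1$ | $-K_i$ |
| $(g',x_{i+1})$ | $K_i-K_{i+1}-4$ | $1$ |
| $(g',f)$ and $(f',x_{i+1})$ | $K_1+1$ | absent |

There are also $\Delta$ *hubs*. Each $x_i$ has an arc of length $K_i-i$ to each hub. Each hub has zero-length arcs to $k$ shared sinks and to one private sink.

Suppose $d(x_i)=-K_i$. The path $x_i,f,f',g,g',x_{i+1}$ offers $-K_{i+1}$ to $x_{i+1}$. The path $x_i,g,g',x_{i+1}$ and the arcs in the last row make nonnegative offers, which are refused. By induction, $x_{i+1}$ is labeled exactly once, at potential $-K_{i+1}$. This happens only after $x_i,f,f',g,g'$ have been scanned in that order. Its ancestors then have their final potentials, so disassembly never removes it.

Consider the moment when the algorithm first chooses to scan $y_i$ or $z_i$. We claim that what it has seen is independent of coin $i$.

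In part 3, only the adjacency lists of $y_i'$ and $z_i'$ depend on this coin, and neither vertex has been scanned.

In parts 1 and 2, the graph without lengths is fixed. The arcs from $x_i$ to $y_i$ and $z_i$ are positive until $x_i$ is labeled, negative until they are examined, and zero afterward. The arcs $(y_i,y_i')$ and $(z_i,z_i')$ are positive until their tails are labeled. They are then negative, since both tails have potential at most $-2$. The arcs leaving $y_i'$ and $z_i'$ have been positive throughout, and no other sign depends on the coin.

In part 2, the keys of $f$ and $g$ are $K_i-1$ and $3K_i/4-4$. Both lie in $[K_i/2,K_i)$, so they have the same number of digits. This proves the claim.

The algorithm therefore chooses $g$ first with probability $1/2$. It must then scan $g$ twice between the scans of $x_i$ and $x_{i+1}$. By property (a), those two scans lie in different passes. If $q$ is the number of passes that scan some $x_i$, it follows that $\mathrm E[q]\ge k/2$.

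Scanning $x_i$ lowers every hub to potential $-i$. The hub remains a labeled source until it is scanned, since its private arc is negative and its ancestors have their final potentials. By property (b), it is scanned in the same pass or the next. Each hub is thus scanned at least $q/2$ times, and the expected work is at least $\Delta k^2/4$. ∎

## 6. LOCAL ALGORITHMS

Without passes, a local algorithm can postpone the hubs and solve BAD-FORK quickly. We now determine what an unrestricted rule can achieve.

### 6.1 Lower Bound

THEOREM 4. *There is a distribution on acyclic graphs of size $(n,m)$, with lengths of absolute value $O(\sqrt n)$, on which every local algorithm performs $\Omega(n^{3/2})$ scans and does $\Omega(m\sqrt n)$ work in expectation, already in its first search.*

PROOF. Let $k=\lfloor\sqrt n\rfloor\ge2$. The network BAD-LOCAL($k$) has $k$ *corridors*, each a path of $k$ vertices joined by zero-length arcs. Every corridor vertex has arcs of length $k$ to $\Delta$ shared sinks. The start vertex has an arc of length $-1$ to a vertex $r$, which has zero-length arcs to the first vertices of all corridors.

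For $1\le j,t\le k$, the last vertex of corridor $j$ has an arc of length $t-1$ to a *gate* $g_{j,t}$. This gate is first labeled when that vertex is scanned at potential $-t$ or lower.

Choose a uniformly random permutation $\sigma$ of the corridors. Gate $g_{\sigma(t),t}$ has arcs of length $-t$ to the first vertices of corridors $\sigma(t+1),\dots,\sigma(k)$. All other gates have no outgoing arcs.

Stage 1 begins after $r$ is scanned. Stage $t$ ends, and stage $t+1$ begins, when $g_{\sigma(t),t}$ is scanned. By induction, during stage $t$ the first vertex of corridor $\sigma(s)$ has potential $-\min(s,t)$, and no vertex of that corridor is lower. Indeed, the gate that ends stage $t$ has potential $-1$, so it offers $-(t+1)$ to the remaining corridors.

Every stage does end. A vertex of corridor $\sigma(t)$ labeled at $-t$ has ancestors with final potentials, so it stays labeled until it is scanned. Updates leave potentials strictly above the values that scans would deliver. Hence the value $-t$ moves along a corridor only by successive scans, each of which labels the next vertex. In particular, if $g_{j,t}$ is scanned in stage $t$, then all $k$ vertices of corridor $j$ were scanned in that stage.

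Fix $t<k$, the values $\sigma(1),\dots,\sigma(t-1)$, and the random bits of the algorithm. These determine the adjacency lists of all gates $g_{j,s}$ with $s<t$. Gates with $s>t$ cannot be labeled before stage $t$ ends. A gate $g_{j,t}$ with $j\ne\sigma(t)$ has an empty list.

The algorithm therefore tries the gates $g_{j,t}$ of the $k-t+1$ remaining corridors in a fixed order, until it meets $j=\sigma(t)$. Since $\sigma(t)$ is uniform among these corridors, it tries $(k-t+2)/2$ gates in expectation. The expected number of corridor scans is at least

$$k\sum_{t=1}^{k-1}\frac{k-t+2}{2}\ \ge\ \frac{k^3}{4},$$

and each of them examines at least $\Delta$ arcs. ∎

### 6.2 A Matching Upper Bound

The following rule shows that Theorem 4 cannot be improved for a single search. It is not meant to be practical, since the cost of selecting vertices is not counted.

Give each vertex a *weight* equal to its outdegree plus one. Let $W=n+m$ be the total weight, and let $\tau=W/\sqrt n$. Let $X$ be the set of vertices scanned so far in the search.

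A simple path $v_0,\dots,v_q$ is an *opening path* if $v_0$ is labeled, $v_0,\dots,v_{q-1}\in X$, $v_q\notin X$, and

$$d(v_0)+\ell(v_0,v_1)+\dots+\ell(v_{i-1},v_i)<d(v_i)\qquad\text{for }1\le i\le q.$$

Its weight is the total weight of $v_0,\dots,v_{q-1}$.

The rule uses no disassembly. It stops if $X$ induces a negative cycle or no vertex is labeled. Otherwise it performs the first applicable step below and repeats.

1. If a vertex outside $X$ is labeled, scan it.
2. If some opening path has weight at most $\tau$, scan $v_0,\dots,v_{q-1}$ in order.
3. Simulate scanning the labeled vertices of $X$ until none remains. Then carry out only the last simulated scan of each vertex, in the simulated order.

THEOREM 5. *On a graph with $n$ vertices and $m\ge n$ arcs, this rule completes a search with $O(m\sqrt n)$ work.*

PROOF. Assume first that there is no negative cycle. Step 1 scans total weight at most $W$. In Step 2, each $v_i$ is labeled at its turn and $v_q$ becomes labeled, so Step 1 comes next. Step 2 therefore scans total weight at most $n\tau=W\sqrt n$.

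In the simulation of Step 3, an improved vertex receives its last value from the last scan of its parent, since a later scan of the parent would improve it again. Carrying out only the last scans thus gives the same potentials and leaves no vertex of $X$ labeled. Each execution of Step 3 scans weight at most $W$.

Let $d^*$ be the potentials at the end of the search. Consider an execution of Step 3 that does not end the search, and let $d$ be the potentials just before it. Some $w\notin X$ has $d^*(w)<d(w)$.

Follow the final parent pointers from $w$ back to the first vertex $v_0$ with $d(v_0)=d^*(v_0)$. Vertex $v_0$ is scanned later with no further improvement, so it is labeled now. It lies in $X$, because Step 1 does not apply. Cut the path from $v_0$ to $w$ at its first vertex outside $X$. Its arcs have reduced cost zero under $d^*$, so the result is an opening path $v_0,\dots,v_q$. Its weight exceeds $\tau$, because Step 2 does not apply.

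By induction along this path, Step 3 scans each of $v_0,\dots,v_{q-1}$ at its final potential. These vertices are never scanned again. Hence there are at most $W/\tau=\sqrt n$ such executions, and at most one other. The total weight scanned is $O(W\sqrt n)$.

In general, consider any initial part of the execution during which $X$ induces no negative cycle. Deleting the arcs that leave the vertices not yet scanned does not change this part, and gives a graph without negative cycles. The same bound applies, and only one further scan is made when a cycle is found. ∎

## 7. CONCLUDING REMARKS

The $O(nm)$ bound on work cannot be improved for RD, for its hybrids with GOR, or for any sign-guided pass-based rule, even on incremental instances with two negative arcs. The helix shows what goes wrong for RD. The algorithm replaces its reference potentials at every scan, and one pass can turn a reference with two negative arcs into one with linearly many. Arc fixing, and the method of Dinitz and Itzhak [2017], do not have this weakness, so they are useful safeguards when few arcs change.

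Our bounds concern the classes of Section 3, not the feasibility problem in general. Three cases remain open here:

- hybrids that include plain passes on sparse graphs;
- hybrids of RD with greedy stack-based or greedy randomized passes;
- nonincremental RD under a random vertex order and a potential perturbation that is large compared with the arc lengths.

## REFERENCES

ATALIG, S. AND CHROBAK, M. 2025. A refutation of Elmasry's $\tilde O(m\sqrt n)$-time algorithm for single-source shortest paths. arXiv:2508.04872.

ATALIG, S., HICKERSON, A., SRIVASTAV, A., ZHENG, T., AND CHROBAK, M. 2024. Lower bounds for adaptive relaxation-based algorithms for single-source shortest paths. arXiv:2411.06546.

BERNSTEIN, A., NANONGKAI, D., AND WULFF-NILSEN, C. 2022. Negative-weight single-source shortest paths in near-linear time. In *Proceedings of the 63rd IEEE Symposium on Foundations of Computer Science*. 600–611.

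CASSIS, A., KARRENBAUER, A., NUSSER, A., AND RINALDI, P. L. 2025. Algorithm engineering of SSSP with negative edge weights. arXiv:2502.11999.

CHERKASSKY, B. V., GEORGIADIS, L., GOLDBERG, A. V., TARJAN, R. E., AND WERNECK, R. F. 2009. Shortest-path feasibility algorithms: An experimental evaluation. *ACM J. Exp. Algor. 14*, Article 2.7.

DINITZ, Y. AND ITZHAK, R. 2017. Hybrid Bellman-Ford-Dijkstra algorithm. *J. Discrete Algorithms 42*, 35–44.

EPPSTEIN, D. 2023. Lower bounds for non-adaptive shortest path relaxation. arXiv:2305.09230.

GOLDBERG, A. V. AND RADZIK, T. 1993. A heuristic improvement of the Bellman-Ford algorithm. *Applied Math. Let. 6*, 3–6.

HAIR, I. M., LI, G. Z., LI, J., AND ZHANG, J. 2026. Bellman-Ford in almost-linear time. arXiv:2607.19346.

TARJAN, R. E. 1981. Shortest paths. Tech. rep., AT&T Bell Laboratories, Murray Hill, NJ.

WONG, C.-H. AND TAM, Y.-C. 2005. Negative-cycle detection problem. In *Proceedings of the 13th Annual European Symposium on Algorithms*. Springer, Berlin, 652–663.
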